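# Least Squares Is Near-Optimal in Max Norm for Factored MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The value function of a factored MDP can be approximated by a sum of small-domain functions, fitted by least squares with uniform or other product weights. Performance guarantees require a small error in max norm, and the general conversions between the two norms lose a factor that grows with the problem. We ask how much is really lost. Suppose that the variables interact along a graph of polynomial growth, such as a chain or a grid. We show that any minimizer of the mean-squared Bellman residual also minimizes the max-norm Bellman error, *up to a factor independent of the number of variables*. This holds for every discount factor, for every decision-list policy of bounded width, and for the optimality equation. It needs no mixing or concentrability assumption. In contrast, the temporal difference fixed point can have exponentially large error on a chain. Our factor is polynomial in the horizon for uncontrolled dynamics, and must be at least exponential in the horizon for decision lists. On trees no such factor exists. We also show that projecting the true value function loses only a polynomial in the horizon, with a tight exponent for graphs of linear growth.

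## 1 Introduction

A *factored MDP* describes a state by $n$ variables and the dynamics by a dynamic Bayesian network (DBN). Koller and Parr [6] (KP below) gave a policy iteration algorithm for this model. Its value functions are sums of functions on small clusters of variables, and its policies are decision lists. It evaluates a policy by least squares with factored weights. KP remark that a max-norm fit would be preferable, and offer uniform weights as a practical replacement. We ask how good that replacement is.

Later work gives little reason for optimism. Guestrin, Koller, Parr and Venkataraman [5] dropped least squares because its norm is incompatible with the error analysis. They minimize the max-norm Bellman error directly, using a linear program whose size is exponential in an induced width. General bounds for least squares involve concentration coefficients [9, 12], which can be exponential in $n$, or the smallest singular value of the system being solved [2]. Weights adapted to the policy restore contraction [14], but they are not factored, and the resulting guarantee is in a weighted norm. Even for plain regression with optimally designed weights, the general max-norm bound loses a factor of order $\sqrt k$ for $k$ basis functions [7].

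Our main result is that the loss does not grow with the size of the problem when the interaction graph has polynomial growth. The choice of least-squares method matters. In a footnote, KP distinguish the fixed point of the projected Bellman equation from direct minimization of the squared residual [3], and they adopt the fixed point. In Section 3 we show that its error can be exponential in $n$ on a chain. In Sections 4 to 6 we prove that residual minimization is within a size-independent factor of the best max-norm fit. The theorem covers decision-list policies and also the nonlinear optimality equation, whose least-squares objective was recently studied in [8]. To our knowledge, no size-independent max-norm guarantee was known in either case.

The result is not a consequence of coverage. The process may move to states that the weights almost ignore, and a rule of a decision list may apply on an exponentially small fraction of the states. The proof instead applies a maximum principle to small sets of variables.

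In Section 7 we bound the error of the least-squares projection of the true value function. In Section 8 we give three examples that limit how far these bounds can be improved.

## 2 Factored MDPs

We use the model of KP. A state $x$ assigns values to finite-valued variables $X_1,\dots,X_n$. Given the state and the action, the next values $X_i'$ are independent, and each depends on a set of parents in the current state. There is a default transition model $P_d$. The model $P_a$ of an action $a$ differs from it only on a set of variables $\mathit{Effects}[a]$. The action set is finite. The reward $R$ is a sum of functions with small domains. The discount factor is $\gamma<1$, and $H=1/(1-\gamma)$ is the horizon.

We are given a collection of *clusters* of variables. The space $\mathcal V$ of *factored value functions* consists of all sums of functions that each depend on one cluster. It includes the constants.

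The *interaction graph* $G$ joins each variable to its default parents. It also joins any two variables that share a cluster or a reward domain. For a set $B$ of variables, $B^r$ denotes the variables within distance $r$ of $B$. We make three assumptions.

- **Growth.** Every ball of radius $r$ in $G$ contains at most $b(1+r)^D$ variables.
- **Small actions.** The variables in $\mathit{Effects}[a]$, together with their parents under $a$, number at most $w$. They may lie anywhere in $G$.
- **Product weights.** The weights $\rho$ are a product distribution in which each value of each variable has probability at least $p>0$.

A chain has $D=1$ and a planar grid has $D=2$. We assume nothing about the transition probabilities.

A *decision list* is a sequence of rules, each consisting of an assignment to some variables and an output. A state receives the output of the first rule it matches, and every state must match some rule. The *width* is the largest number of variables in a rule. We consider policies $\pi$ given by lists of width at most $u$ and of any length. A list with real outputs is a *list function*.

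Throughout, $C$ denotes a positive constant that depends only on $b,D,w,p,u$. Its value may change between occurrences.

The Bellman operators are $T_\pi V=R+\gamma P_\pi V$ and $T_*V=\max_a(R+\gamma P_aV)$. We write $T$ for either one, $V_T$ for its fixed point, and

$$\mathrm{Err}(V)=\|TV-V\|_\infty .$$

Let $M=I-\gamma P_d$, and let $\delta_a^V=\gamma(P_a-P_d)V$ be the bonus of action $a$. Then

$$TV-V=R-MV+\Delta(V), \tag{1}$$

where $\Delta(V)(x)$ is $\delta^V_{\pi(x)}(x)$ for $T_\pi$ and $\max_a\delta_a^V(x)$ for $T_*$.

Let $Z_a$ consist of $\mathit{Effects}[a]^2$ and the parents of $\mathit{Effects}[a]$ under $a$. We have $|Z_a|\le C$, and for $V\in\mathcal V$ the bonus $\delta_a^V$ depends only on $Z_a$. It follows that $\Delta(V)$ is a list function of width at most $C$. For $T_\pi$, split each rule with action $a$ according to the values of $Z_a$. For $T_*$, sort all pairs of an action $a$ and an assignment to $Z_a$ by decreasing bonus. This is the construction in Theorem 7.1 of KP, which shows that greedy policies are lists of bounded width.

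## 3 Least-squares value functions

Let $\Pi$ be the orthogonal projection onto $\mathcal V$ in $L_2(\rho)$. There are three natural least-squares approximations to $V_T$:

- the *fixed point*, which solves $V=\Pi TV$;
- a *residual minimizer* $\hat V$, which minimizes $\|TV-V\|_\rho$ over $\mathcal V$;
- the *projection* $\Pi V_T$.

A residual minimizer always exists, because $\rho$ is positive and

$$\|V-V_T\|_\infty\le H\,\mathrm{Err}(V). \tag{2}$$

The fixed point is known to behave badly near singular discount factors [12], and off-policy errors can be amplified geometrically [15]. The following example shows such amplification with uniform weights and no singularity. It uses the chain structure of KP's running example.

Let $X_i\in\{0,1,2\}$, with $X_1'=X_1$ and $X_i'=\max(X_{i-1},X_i)$ for $2\le i\le n$. There is one action, and the clusters are the single variables. Let $\xi_i$ be the indicator of $X_i=2$, and let $R=\xi_n$.

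Modulo constants, $\Pi P_d$ is block triangular on $\mathcal V$, and its diagonal blocks are induced by stochastic matrices. The fixed point is therefore unique for every $\gamma<1$. For $i\ge2$,

$$\Pi P_d\,\xi_i=\tfrac23(\xi_{i-1}+\xi_i)+\text{constant}.$$

So the fixed point is a constant plus $\sum_i v_i\xi_i$. At $\gamma=0.9$ its equations give $v_n=2.5$, then $v_i=1.5\,v_{i+1}$ for $2\le i<n$, and finally $v_1=6v_2=10\cdot1.5^{\,n-1}$. The true values lie in $[0,10]$. Hence the fixed point is off by at least $5(1.5^{\,n-1}-1)$ at some state.

The zero function has Bellman error $1$ in this example. We will see that the error of the residual minimizer stays bounded as $n$ grows.

## 4 Coefficients and influence

Expectations and covariances are taken under $\rho$ unless we say otherwise. For each variable, choose an orthonormal basis of functions that includes the constant $1$. The products $\chi_\alpha$ of these functions form an orthonormal basis, with $\chi_0=1$. The *support* $S_\alpha$ is the set of variables with a nonconstant factor. Note that $|\chi_\alpha|\le p^{-|S_\alpha|/2}$.

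For $f=\sum_\alpha f_\alpha\chi_\alpha$, let $[f]_q$ be the $\ell_q$ norm of the coefficients with $\alpha\ne0$. Thus $[f]_2^2=\mathrm{Var}f$. We write $\mathrm{osc}f=\max f-\min f$.

The space $\mathcal V$ is spanned by $1$ and the $\chi_\alpha$ with $\alpha\in\mathcal I$, where $\mathcal I$ is the set of nonzero indices supported inside a cluster. These supports are cliques of $G$. At most $C$ of them meet $\mathit{Effects}[a]$, so

$$\|\delta_a^V\|_\infty\le C[V]_\infty\qquad(V\in\mathcal V). \tag{3}$$

Call an index $\alpha\neq0$ *short* if $S_\alpha$ has diameter at most $3$ in $G$. A function is *short-range* if all its nonconstant terms are short. Each variable lies in the support of at most $C$ short indices. The reward is short-range, and so is every $V\in\mathcal V$. Since $M\chi_\alpha$ depends only on $S_\alpha^1$, the function $MV$ is also short-range, and $[MV]_q\le C[V]_q$ for $q=1,\infty$.

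We first record an elementary inequality of Sidon type.

**Lemma 4.1:** *If $f$ is short-range, then $\mathrm{osc}f\le C[f]_1$ and $[f]_1\le C\,\mathrm{osc}f$.*

**Proof:** The first bound is the triangle inequality. For the second, color the short indices with $C$ colors, so that distinct indices of the same color have supports at distance more than $3$.

Fix a color, and take the conditional expectation of $f$ given the variables in its supports. No term of $f$ meets two of these supports. The result is therefore a sum of functions $g^\alpha$ on the disjoint sets $S_\alpha$, and $g^\alpha$ has coefficient $f_\alpha$ on $\chi_\alpha$. Hence

$$\mathrm{osc}f\ge\sum_\alpha\mathrm{osc}\,g^\alpha\ge\sum_\alpha|f_\alpha|,$$

where the sums run over the chosen color. Now sum over the colors. ∎

List functions need not be short-range. We control them through their *total influence*. Let $x\sim\rho$, let $x^{(i)}$ be $x$ with its $i$th variable redrawn independently, and define

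$$\mathrm{Inf}f=\sum_i\mathbb E\,|f(x)-f(x^{(i)})|.$$

This is a seminorm, and $\mathrm{Inf}f\le C[f]_1$ for short-range $f$. Part (b) of the next lemma adapts the standard influence bound for DNF formulas [10].

**Lemma 4.2:** *(a) For every $f$, we have $\sum_{\alpha\text{ short}}|f_\alpha|\le C\,\mathrm{Inf}f$. In particular, for $V\in\mathcal V$,*

$$|\mathrm{Cov}(f,MV)|\le C\,[V]_\infty\,\mathrm{Inf}f .$$

*(b) If $\varphi$ is a difference of two list functions of width at most $v$, then $\mathrm{Inf}\,\varphi\le4v\,\mathrm{osc}\,\varphi$.*

**Proof:** (a) If $i\in S_\alpha$, then $\mathbb E[f(x^{(i)})\chi_\alpha(x)]=0$. So $|f_\alpha|\le C\,\mathbb E|f(x)-f(x^{(i)})|$ for short $\alpha$. Each $i$ is used by at most $C$ indices.

(b) If $\varphi(x)\ne\varphi(x^{(i)})$, then one of the lists assigns different rules to the two states. The earlier of these rules mentions $X_i$. Both states have law $\rho$, and the two rules used by any one state mention at most $2v$ variables. Summing over $i$ gives the bound. ∎

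We can now describe Bellman residuals.

**Lemma 4.3:** *Let $U,V\in\mathcal V$.*

*(a) The function $\varphi=\Delta(V)-\Delta(U)$ satisfies $\|\varphi\|_\infty+\mathrm{Inf}\,\varphi\le C[V-U]_\infty$.*

*(b) Let $\beta=\mathrm{Err}(U)$. Then $R-MU=s+g$, where $s$ is short-range with $[s]_1\le C\beta$, and $g$ depends on at most $C$ variables. Moreover, $\mathrm{Inf}(TU-U)\le C\beta$.*

**Proof:** (a) We have $|\varphi|\le\max_a|\delta_a^{V-U}|$. Apply Eq. (3) and Lemma 4.2(b).

(b) Let $Y$ be the set of variables in the first rule of the list $\Delta(U)$. On all states matching this rule, $\Delta(U)$ is constant. By Eq. (1), substituting the rule's assignment into $R-MU$ gives a short-range function of oscillation at most $2\beta$.

The substitution does not change coefficients whose supports are at distance more than $3$ from $Y$. Let $s$ be the sum of those terms of $R-MU$. Lemma 4.1 gives $[s]_1\le C\beta$. The remainder $g$ depends only on $Y^6$.

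Finally, $TU-U=s+(g+\Delta(U))$. After splitting rules on $Y^6$, the second summand is a list function of width at most $C$. Its oscillation is at most $2\beta+\mathrm{osc}\,s\le C\beta$, so Lemma 4.2(b) applies. ∎

## 5 A local maximum principle

The operator $I-\gamma P_\pi$ is bounded below by $1-\gamma$ in max norm. We need lower bounds in $L_2(\rho)$ that do not deteriorate with $n$. We obtain them for factored functions by varying a few variables at a time.

Fix $F\in\mathcal V$. For a set $B$ of variables, let $F_B$ be the sum of the nonconstant terms of $F$ supported in $B$, and let $m(B)=[F_B]_1$. Choose assignments $x^+$ and $x^-$ to $B$ that maximize and minimize $F_B$.

**Lemma 5.1:** *Let $\sigma$ be any randomized policy, and let $f=(I-\gamma P_\sigma)F$. For every assignment $z$ to the variables outside $B$,*

$$m(B)\le C_0H\Big(f(x^+,z)-f(x^-,z)\Big)+C_0H\Big(m(B^2)-m(B)+[F-F_B]_\infty\Big)\,C_0 , \tag{4}$$

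*where $C_0\ge1$ is a constant of the same kind as $C$. If $P_\sigma=P_d$, the term $[F-F_B]_\infty$ can be omitted.*

**Proof:** Write

$$f=(I-\gamma P_\sigma)F_B+M(F_{B^2}-F_B)+M(F-F_{B^2})-\delta_\sigma^{F-F_B},$$

where $\delta_\sigma$ averages the bonuses according to $\sigma$. We compare each term at $(x^+,z)$ and $(x^-,z)$.

These two states are a global maximizer and a global minimizer of $F_B$. So the first term is at least $(1-\gamma)\max F_B$ at one and at most $(1-\gamma)\min F_B$ at the other. By Lemma 4.1, its difference is at least $m(B)/(C_0H)$ once $C_0$ is large enough.

The second term is bounded in absolute value by $C(m(B^2)-m(B))$. The third does not depend on the variables in $B$, because a clique not contained in $B^2$ is disjoint from $B^1$. The fourth is bounded by $C[F-F_B]_\infty$, by Eq. (3), and it vanishes if $P_\sigma=P_d$. Enlarging $C_0$ if necessary gives Eq. (4). ∎

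Our first application holds for all policies, including those with no compact description.

**Lemma 5.2:** *For every $F\in\mathcal V$ and every randomized policy $\sigma$,*

$$[F]_\infty\le K_1\,[(I-\gamma P_\sigma)F]_2,\qquad K_1=\exp\!\big(CH^{D+1}\log^D(2H)\big).$$

**Proof:** Assume that $F$ is not constant, and let $N=\lceil4C_0^2H\rceil$. Let $B_0$ be the union of the supports of the $N$ coefficients in $\mathcal I$ of largest absolute value, or of all of them if there are fewer. Every $B\supseteq B_0$ then satisfies

$$[F-F_B]_\infty\le m(B)/N,\qquad [F]_\infty\le m(B)\le C|B|\,[F]_\infty .$$

Let $B_j=B_0^{2j}$, so that $|B_j|\le CH(1+j)^D$. Take the first $j$ with $m(B_{j+1})\le(1+1/N)\,m(B_j)$. Since $m$ grew by a factor greater than $1+1/N$ at each earlier step,

$$(1+1/N)^j\le CH(1+j)^D .$$

Hence $j\le CH\log(2H)$, and the set $B=B_j$ has at most $CH^{D+1}\log^D(2H)$ variables.

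For this $B$, the second summand of Eq. (4) is at most $m(B)/2$. Therefore

$$m(B)\le2C_0H\big(f(x^+,z)-f(x^-,z)\big)\quad\text{for every }z.$$

Each assignment to $B$ has weight at least $p^{|B|}$, and $\rho$ is a product. By Cauchy–Schwarz,

$$\mathbb E_z|f(x^\pm,z)-\mathbb Ef|\le p^{-|B|/2}[f]_2 .$$

Averaging over $z$ gives $[F]_\infty\le m(B)\le4C_0H\,p^{-|B|/2}[f]_2$. ∎

Our second application concerns the default model. Define the matrix

$$\Gamma_{\alpha\alpha'}=\mathrm{Cov}(M\chi_\alpha,M\chi_{\alpha'}),\qquad\alpha,\alpha'\in\mathcal I.$$

The next lemma is an instance of a known phenomenon: for banded matrices on lattices and doubling spaces, a lower bound in one $\ell_q$ norm transfers to the others. This is due to Aldroubi, Baskakov and Krishtal [1] and Tessera [13]. We give a direct proof, whose last step is the usual argument for inverses of band matrices (see [4]).

**Lemma 5.3:** *The matrix $\Gamma$ is invertible, and $\|\Gamma^{-1}\|_{\ell_1\to\ell_1}\le K_0=CH^{(D+1)(D+2)}$.*

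**Proof:** Let $F\in\mathcal V$ and $f=MF$. For a variable $i$, consider the ball of radius $2j+1$ around it. Let $m_j(i)$ be the value of $m$ on this ball. Let $q_j(i)$ be the sum of $|f_\alpha|$ over the supports that meet it.

Changing the variables in the ball changes $f$ by at most $Cq_j(i)$. So Lemma 5.1 gives $m_j\le CH(q_j+m_{j+1}-m_j)$. Equivalently, $m_j\le\lambda(q_j+m_{j+1})$ with $\lambda=CH/(1+CH)$. The sequence $m_j(i)$ is bounded, so iterating yields

$$m_0(i)\le\sum_{j\ge0}\lambda^{j}q_j(i).$$

Each $q_j(i)$ has at most $C(1+j)^D$ nonzero terms, and each term appears for at most $C(1+j)^D$ values of $i$. By Cauchy–Schwarz, $\sum_iq_j(i)^2\le C(1+j)^{2D}[f]_2^2$. Every support in $\mathcal I$ lies in a ball of radius $1$, so Minkowski's inequality gives

$$[F]_2\le\Big(\sum_i m_0(i)^2\Big)^{1/2}\le C\sum_j\lambda^j(1+j)^D\,[f]_2\le CH^{D+1}[MF]_2 .$$

Thus the least eigenvalue of $\Gamma$ is at least $1/(CH^{2D+2})$.

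The entries of $\Gamma$ are bounded by $C$. By independence, they vanish when the two supports are at distance more than $2$. So the largest eigenvalue is at most some constant $C_1$, and

$$\Gamma^{-1}=C_1^{-1}\sum_{t\ge0}(I-\Gamma/C_1)^t .$$

A column of the $t$th power has at most $C(1+t)^D$ nonzero entries. Its Euclidean norm is at most $(1-1/\kappa)^t$, where $\kappa=CH^{2D+2}$. Each column of $\Gamma^{-1}$ therefore has $\ell_1$ norm at most

$$C\sum_t(1+t)^{D/2}(1-1/\kappa)^t\le C\kappa^{1+D/2}.\qquad∎$$

## 6 Error bounds for residual minimization

We now compare a residual minimizer with an arbitrary factored function. Lemma 5.2 will show that no single coefficient of their difference is large. This limits the effect of the actions, and Lemma 5.3 then bounds the sum of all the coefficients.

**Theorem 6.1:** *Let $T$ be $T_*$, or $T_\pi$ for a decision-list policy of width at most $u$. Every minimizer $\hat V$ of $\|TV-V\|_\rho$ over $\mathcal V$ satisfies*

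$$\|T\hat V-\hat V\|_\infty\le K\min_{U\in\mathcal V}\|TU-U\|_\infty,\qquad K=\exp\!\big(CH^{D+1}\log^D(2H)\big).$$

*For the default dynamics $TV=R+\gamma P_dV$, we can take $K=CH^{(D+1)(D+2)}$.*

**Proof:** Fix $U\in\mathcal V$, and put

$$r=TU-U,\quad \hat r=T\hat V-\hat V,\quad \beta=\|r\|_\infty,\quad F=\hat V-U,\quad\varphi=\Delta(\hat V)-\Delta(U).$$

Adding a constant to a value function shifts its residual by a nonzero multiple of that constant. By optimality, $\mathbb E\hat r=0$ and $\mathrm{Var}\,\hat r\le\mathrm{Var}\,r\le\beta^2$.

Let $f=r-\hat r$. By Eq. (1),

$$f=MF-\varphi. \tag{5}$$

We also have $f=(I-\gamma P_\sigma)F$ for some randomized policy $\sigma$. For $T_\pi$, take $\sigma=\pi$. For $T_*$, the number $(T_*\hat V-T_*U)(x)$ lies between $\gamma P_aF(x)$ and $\gamma P_{a'}F(x)$, where $a$ and $a'$ are greedy at $x$ for $U$ and $\hat V$. A mixture of these two actions therefore attains it.

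*The largest coefficient.* The inequality $\mathrm{Var}(r-f)\le\mathrm{Var}\,r$ says that $\mathrm{Var}f\le2\,\mathrm{Cov}(r,f)$. By Eq. (5) and Lemmas 4.2(a) and 4.3,

$$\mathrm{Var}f\le C[F]_\infty\,\mathrm{Inf}\,r+2\beta\|\varphi\|_\infty\le C\beta[F]_\infty .$$

Lemma 5.2 gives $[F]_\infty^2\le K_1^2\,\mathrm{Var}f$. Hence

$$[F]_\infty\le CK_1^2\beta. \tag{6}$$

*The sum of the coefficients.* Take any $W\in\mathcal V$ with $[W]_\infty\le1$. By Lemma 4.3(a), the residual of $\hat V+tW$ is $\hat r-tMW+\varphi_t$, where $\|\varphi_t\|_\infty\le C|t|$. Optimality gives

$$0\le-2t\,\mathrm{Cov}(\hat r,MW)+C|t|\,\|\hat r\|_\rho+O(t^2).$$

Letting $t\to0$ from both sides, we obtain $|\mathrm{Cov}(\hat r,MW)|\le C\beta$. Since $MF=r-\hat r+\varphi$, Lemmas 4.2(a) and 4.3(b) give

$$|\mathrm{Cov}(MF,MW)|\le C(\beta+\mathrm{Inf}\,\varphi).$$

The supremum of the left side over $W$ is the $\ell_1$ norm of $\Gamma$ applied to the coefficient vector of $F$. By Lemma 5.3,

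$$[F]_1\le CK_0(\beta+\mathrm{Inf}\,\varphi). \tag{7}$$

*The residual.* Since $\hat r$ has mean zero,

$$\|\hat r\|_\infty\le\mathrm{osc}\,\hat r\le2\beta+\mathrm{osc}(MF)+\mathrm{osc}\,\varphi\le2\beta+C[F]_1 .$$

For the default dynamics $\varphi=0$, and Eq. (7) gives $K=CK_0$. In general, Lemma 4.3(a) and Eq. (6) give $\mathrm{Inf}\,\varphi\le CK_1^2\beta$. So we can take $K=CK_0K_1^2$, which has the stated form. ∎

The factor $K$ does not depend on the number of variables, clusters, actions or rules. Write $\varepsilon_T=\min_{U\in\mathcal V}\|U-V_T\|_\infty$ for the best max-norm approximation error.

**Corollary 6.2:** *Every residual minimizer satisfies $\|\hat V-V_T\|_\infty\le2HK\varepsilon_T$. If $T=T_*$, a greedy policy for $\hat V$ loses at most $4HK\varepsilon_T$ at every state.*

**Proof:** A best approximation has Bellman error at most $2\varepsilon_T$. The first claim follows from Theorem 6.1 and Eq. (2). The second uses the bound of Williams and Baird [16]: a greedy policy for $V$ loses at most $2H\|T_*V-V\|_\infty$. ∎

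For a fixed policy, the minimizer can be computed without variable elimination.

**Corollary 6.3:** *Let $T=T_\pi$ and $|R|\le R_{\max}$. With probability $1-\delta$, we can compute $\hat V$ to max-norm accuracy $\eta$ in time polynomial in the size of the model and the list, and in $K_1$, $R_{\max}/\eta$ and $\log(1/\delta)$.*

**Proof:** Let $\psi_\alpha=(I-\gamma P_\pi)\chi_\alpha$ for $\alpha\in\mathcal I$. These functions are bounded by $C$, and can be evaluated at a state by scanning the list. The nonconstant coefficients of $\hat V$ solve the linear system with matrix $\mathrm{Cov}(\psi_\alpha,\psi_{\alpha'})$ and right side $\mathrm{Cov}(\psi_\alpha,R)$. The constant coefficient is determined by $\mathbb E\hat r=0$.

By Lemma 5.2, the least eigenvalue of the matrix is at least $1/(|\mathcal I|K_1^2)$. It therefore suffices to know the means and covariances to inverse polynomial accuracy. By Hoeffding's inequality, polynomially many samples from $\rho$ achieve this. ∎

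Thus, for fixed $\gamma$, each evaluation step of policy iteration can match the max-norm fit of [5] up to a constant factor and an arbitrarily small additive error, in polynomial time. This includes grids, where the induced width grows like $\sqrt n$.

## 7 Projecting the true value function

The third method fits $V_T$ itself, as Monte Carlo policy evaluation does. Here the loss is polynomial in the horizon even under control. As in work on networked MDPs [11], we use the finite speed at which a change spreads through $G$. A change can also alter the choice of action, and so have immediate effects far away. The proof charges this event to a small set of variables at each step.

**Theorem 7.1:** *For $T$ as in Theorem 6.1, we have $\|\Pi V_T-V_T\|_\infty\le CH^{D+1}\varepsilon_T$.*

**Proof:** Let $U$ be a best approximation, $\varepsilon=\varepsilon_T$, and $W=V_T-U$. Then $\Pi V_T-V_T=\Pi W-W$. Lemma 4.2(a) gives $\|\Pi W\|_\infty\le\varepsilon+C\,\mathrm{Inf}\,W$. It remains to bound $\mathrm{Inf}\,W$.

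Write $R-MU=s+g$ as in Lemma 4.3(b), with $\beta\le2\varepsilon$. Let $c_j$ be the largest change in $s$ caused by changing $X_j$, so that $\sum_jc_j\le C\varepsilon$. If $T=T_*$, let $\pi$ denote an optimal deterministic policy. For $a=\pi(x)$,

$$W(x)=s(x)+g(x)+\delta_a^U(x)+\gamma P_aW(x). \tag{8}$$

If $T=T_*$, Eq. (8) holds with $\ge$ for every action.

Let $J(x)$ consist of the variables of $g$, the set $Z_{\pi(x)}$, and, in the decision-list case, the variables of the rule used at $x$. Put $\mu_j(x)=c_j+2\varepsilon\,\mathbf 1[j\in J(x)]$. Then $\sum_j\mu_j(x)\le C\varepsilon$. For a trajectory $x_0=x,x_1,\dots$ of $\pi$, define

$$\Psi_B(x)=\mathbb E\sum_{t\ge0}\gamma^t\sum_{j\in B^t}\mu_j(x_t).$$

These functions satisfy $\Psi_B=\sum_{j\in B}\mu_j+\gamma P_\pi\Psi_{B^1}$.

Let $\iota=1$ in the decision-list case and $\iota=0$ for $T_*$. We claim that whenever $x$ and $y$ differ only within $B$,

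$$W(x)-W(y)\le\Psi_B(x)+\iota\,\Psi_B(y). \tag{9}$$

Let $e$ be the largest value of the left side minus the right side, over all such $B,x,y$. If the states differ on $J(x)$, or if $\iota=1$ and they differ on $J(y)$, then the right side is at least $2\varepsilon$ and Eq. (9) holds.

Otherwise, let $a=\pi(x)$. If $\iota=1$, each state matches the rule used by the other, so $\pi(y)=a$. In both cases, Eq. (8) holds with $\ge$ for action $a$ at $y$. The terms $g$ and $\delta_a^U$ agree at $x$ and $y$. So do the parents of $\mathit{Effects}[a]$, and hence the next states $x',y'$ under $a$ can be coupled to differ only within $B^1$. Therefore

$$W(x)-W(y)\le\sum_{j\in B}c_j+\gamma\,\mathbb E[W(x')-W(y')]\le\Psi_B(x)+\iota\,\Psi_B(y)+\gamma e .$$

Thus $e\le\max(0,\gamma e)$, which proves Eq. (9).

It follows that $|W(x)-W(x^{(i)})|\le\Psi_{\{i\}}(x)+\Psi_{\{i\}}(x^{(i)})$. Each $j$ is within distance $t$ of at most $b(1+t)^D$ variables $i$. Hence

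$$\mathrm{Inf}\,W\le C\varepsilon\sum_t\gamma^t(1+t)^D\le CH^{D+1}\varepsilon.\qquad∎$$

## 8 Lower bounds

In all three examples the variables are binary, the weights are uniform, and the clusters are the single variables.

### 8.1 Trees

Bounded degree cannot replace the growth assumption. A related failure for banded matrices on trees is discussed in [13].

**Theorem 8.1:** *For $\gamma=0.9$ and every $h\ge1$, there is a one-action model on the complete $5$-ary tree of depth $h$ with $\mathrm{Err}(0)=1$ and $\|\hat V-V_T\|_\infty\ge1.2^h/2-10$.*

**Proof:** The variables take values $\pm1$. Each internal node becomes the majority of its five children, and each leaf is redrawn by a fair coin. The reward is the value of the root, so $|V_T|\le10$.

The function $Mx_v$ has mean zero. Its squared norm is $1.81$ at an internal node and $1$ at a leaf. A majority of five has correlation $3/8$ with each input. So $\mathbb E[Mx_v\,Mx_{v'}]=-\kappa$ for adjacent nodes, where $\kappa=3\gamma/8=0.3375$. All other pairs are orthogonal.

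The minimizer is unique, so its coefficient at a node depends only on the depth $j$. Call it $v_j$. The normal equations are

$$1.81v_0=1+5\kappa v_1,\qquad1.81v_j=\kappa v_{j-1}+5\kappa v_{j+1}\ \ (0<j<h),\qquad v_h=\kappa v_{h-1}.$$

Hence $v_j=\theta_jv_{j-1}$, where $\theta_h=\kappa$ and $\theta_j=\kappa/(1.81-5\kappa\theta_{j+1})$. This recursion preserves the interval $[0.24,\kappa]$. It follows that $v_0>1/2$ and that all coefficients are positive. At the all-ones state, $\hat V\ge5^hv_h\ge1.2^h/2$. ∎

### 8.2 Decision lists

The polynomial bound for the default dynamics does not extend to decision lists.

**Theorem 8.2:** *For $H\ge12$, there is a model with $D=1$, with $b$ and $w$ absolute constants, and with a policy of width $2$, for which $\mathrm{Err}(0)=1$ and $\mathrm{Err}(\hat V)\ge2^{H/4-5}/H$.*

**Proof:** Let $m=\lfloor H/2\rfloor$, so that $m\ge6$ and $\gamma^m\ge1/2$. Put $\eta=2^{1-m/2}/\gamma^{m+1}\le2^{3-m/2}\le1$.

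The variables are $x_0,\dots,x_m,y_1,y_2\in\{\pm1\}$. The last two are redrawn by fair coins at each step, and $R=y_1y_2$. Thus $V_T=R$. By default, $x_i'=x_{i+1}$ for $i<m$, and $x_m'$ has mean $\eta y_1y_2$.

For $0\le j<m$, action $a_j$ overrides the default by setting $x_j'=x_0$ with probability $1/(2\gamma^{j+1})$. The policy takes $a_j$ for the least $j$ with $x_{j+1}\ne x_0$. It takes the default action on the event $A$ that all the $x_i$ are equal, which has weight $2^{-m}$.

Let $F=\sum_i\gamma^ix_i$. Then $MF=x_0-\gamma^{m+1}\eta R$. Outside $A$, the bonus of the chosen action is exactly $x_0$. So

$$(I-\gamma P_\pi)F=x_0\mathbf 1_A-\gamma^{m+1}\eta R .$$

The function $-F/(\gamma^{m+1}\eta)$ therefore has a residual of $L_2$ norm $1/2$. The residual of $\hat V$ is no larger.

Let $v$ be the coefficient of $x_m$ in $\hat V$. The coefficient of $y_1y_2$ in its residual is $1+\gamma\eta v$. Hence $|v|\ge1/(2\eta)\ge2^{m/2-4}$. Since $\|\hat V-V_T\|_\infty\ge|v|$, Eq. (2) completes the proof. ∎

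### 8.3 Projection

The exponent in Theorem 7.1 is tight for $D=1$. We embed the tribes function of Ben-Or and Linial (see [10]) in an optimal value function.

**Theorem 8.3:** *There are models with $D=1$, and with $b$ and $w$ absolute constants, whose optimal value functions satisfy $0\le V^*\le2$ and $\|\Pi V^*-V^*\|_\infty=\Omega(H^2)$ as $H\to\infty$.*

**Proof:** Let $H\ge2$, $m=\lceil H\rceil$ and $L=2^{m^2}$. The variables take values in $\{0,1\}$, and the default action is available. There are four kinds of variables.

- *Inputs.* For each $j\le L$ and $l\le m$ there is a path $z_1,\dots,z_m$, with $z_1'=z_1$ and $z_i'=z_i\wedge z_{i-1}$. Call its last variable $y_{j,l}$. From time $m-1$ on, it equals the conjunction of the path's initial values. The $m^2$ inputs with index $j$ form *tribe* $j$.
- *Clock.* We set $c_1'=c_2'=1$ and $c_i'=c_{i-1}\wedge c_{i-2}$ for $3\le i\le2m+1$. Let $c=c_{2m+1}$.
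- *Flags.* By default $f_{j,l}'=0$. Action $(j,l)$ sets $f_{j,l}'=f_{j,l-1}\wedge y_{j,l}\wedge c$, where $f_{j,0}=1$.
- *Payoff.* The reward is a variable $g$, and $k$ is a token. By default $g'=0$ and $k'=k$. Action $j$ sets $g'=f_{j,m}\wedge k\wedge c$ and $k'=0$.

The token can be spent only once, so $0\le V^*\le2$. All updates and the reward are monotone, so $V^*$ is nondecreasing in every variable.

We have $c=1$ from time $2m$ on. At a time $t\le m$, the value of $c$ is the conjunction of $t+1$ initial clock variables, and for $t\ge1$ these do not include $c$ itself. By a union bound, $c=0$ at all times $t\le m$ with probability at least $1/4$. With probability at least $1/8$, this happens and $k=1$ initially.

On that event, which is independent of the inputs, all flags are cleared before they can be used. If no tribe is all ones, no reward arrives after time $0$. If tribe $j$ is all ones, the agent can wait until time $2m$, play $(j,1),\dots,(j,m)$ and then $j$, and collect a reward at time $3m+1$.

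A given input decides whether some tribe is all ones with probability $(2/L)(1-1/L)^{L-1}\ge2/(eL)$, where $e$ is Euler's number. The slope of $\Pi V^*$ in a variable is the average increase of $V^*$ when that variable goes from $0$ to $1$. All slopes are nonnegative, and there are $Lm^2$ inputs. Hence

$$\mathrm{osc}\,\Pi V^*\ge\tfrac18\,\gamma^{3m+1}\cdot\frac{2m^2}{e}=\Omega(H^2).$$

Since $\mathrm{osc}\,V^*\le2$, the claim follows. ∎

## 9 Discussion and future work

We have shown that product-weight least squares is a sound replacement for a max-norm fit on graphs of polynomial growth, provided that it is applied to the Bellman residual or to the true value function. The same weights can give exponential error when they are used in the projected fixed point.

Three structural properties account for the result. The max norm of a short-range function is comparable to the sum of its coefficients. An action changes only a few terms of a factored value function. A decision list of bounded width has bounded total influence, however long it is. The last two come from features of the model that KP introduced for computational reasons.

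The bounds have limitations. The constants are large, and we have not tried to optimize them. The space $\mathcal V$ must contain every function on each cluster, so arbitrary restricted bases are not covered. For the optimality equation, Theorem 6.1 concerns global minimizers of a nonconvex objective, and we give no efficient method for finding one.

Several questions remain. For decision lists, the logarithm of the best factor in Theorem 6.1 lies between order $H$ and order $H^{D+1}\log^D(2H)$ when $D\ge1$, and we do not know its true growth. Theorems 7.1 and 8.2 suggest that multi-step residuals might achieve a polynomial factor. It would also be useful to treat parallel actions, for which Eq. (3) fails.

## References

[1] A. Aldroubi, A. Baskakov and I. Krishtal. Slanted matrices, Banach frames, and sampling. *Journal of Functional Analysis*, 2008.

[2] P. Amortila, N. Jiang and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023. arXiv:2307.13332.

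[3] L. Baird. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.

[4] S. Demko, W. Moss and P. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 1984.

[5] C. Guestrin, D. Koller, R. Parr and S. Venkataraman. Efficient solution algorithms for factored MDPs. *JAIR*, 2003. arXiv:1106.1822.

[6] D. Koller and R. Parr. Policy iteration for factored MDPs. *UAI*, 2000. arXiv:1301.3869.

[7] T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[8] D. Lee and H. Yang. Bellman residual minimization for control: geometry, stationarity, and convergence. arXiv:2601.18840.

[9] R. Munos. Error bounds for approximate policy iteration. *ICML*, 2003.

[10] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[11] G. Qu, A. Wierman and N. Li. Scalable reinforcement learning of localized policies for multi-agent networked systems. *L4DC*, 2020.

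[12] B. Scherrer. Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. *ICML*, 2010. arXiv:1011.4362.

[13] R. Tessera. Left inverses of matrices with polynomial decay. *Journal of Functional Analysis*, 2010. arXiv:0801.1532.

[14] L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.

[15] R. Wang, D. Foster and S. Kakade. What are the statistical limits of offline RL with linear function approximation? *ICLR*, 2021.

[16] R. Williams and L. Baird. Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University, 1993.
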